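# Stroboscopic Tempo in Non-stationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that chooses its interaction times so that a rapidly changing environment looks stationary. In a time-elapsing Markov decision process (MDP), the agent places $K$ episodes within a wall-clock duration $T$. Existing methods fix these times before the first episode. We ask how much is gained by choosing them from the data when the environment is a $\beta$-Hölder function of $d$ oscillations with unknown frequencies. Up to logarithmic factors, the minimax dynamic regret is $K^{1-\beta/(2\beta+d)}$ for schedules fixed in advance, and

$$K^{1-2\beta/(4\beta+d)}+K\,T^{-\beta/(2\beta+d)}$$

for adaptive schedules, for all $d$, all $\beta\le1$ and all $T\ge K$. Given enough time, tempo adaptation therefore replaces the rate of nonparametric estimation by the rate of nonparametric testing, which has the effect of halving the number of frequencies. The upper bound is attained by the Stroboscopic Tempo (`StroT`) framework. It uses an entropy maximization to build a schedule that either freezes the environment or refutes many candidate frequencies at once.

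## 1 Introduction

Non-stationary reinforcement learning (RL) usually treats the sequence of MDPs as given. Lee et al. [1] pointed out that an environment evolves in wall-clock time, so this sequence depends on when the agent interacts with it. Their `ProST` framework selects a constant interval between episodes by weighing the training time against the drift accumulated during training.

This paper examines a different use of the same freedom. In an oscillating environment, a longer wait can reduce the change that the agent sees. The ablation study of [1] supplies an example. Its non-stationary parameter in episode $k$ is $\sin(2\pi Gk/37)$, where $G$ is the training time. The study uses multiples of $38$. With $G=37$, the agent would have met the same MDP in every episode, just as a rotating wheel appears to stand still under a stroboscope.

That choice requires knowing the period. An agent may instead face several incommensurate frequencies, an irregular waveform and noisy observations, and every episode spent searching for the right tempo incurs regret. We therefore ask: *can an agent synchronize with an environment more cheaply than it can learn to forecast it?*

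Our key insight is that **a candidate frequency can be checked without learning the waveform**. Suppose that the phase is divided into $N$ cells. Learning the environment in every cell to accuracy $\epsilon$ takes about $N/\epsilon^2$ episodes. Checking that it is constant within cells takes only about $\sqrt N/\epsilon^2$, because the evidence comes from pairs of episodes. The difficulty is that there are polynomially many candidates, and trying just one can exhaust the regret budget.

`StroT` resolves this difficulty within the two-part architecture of [1]. Its time optimizer ($\texttt{OPT}_t$) spreads the episodes over a few distributions on time, which we call tracks. If the environment varies along the tracks, then a sizable fraction of the remaining candidates fail their check (Propositions 2–4). Its policy optimizer ($\texttt{OPT}_\pi$) learns one MDP per track (Proposition 1). We bound the dynamic regret (Theorem 1) and prove matching lower bounds, including one for every schedule fixed in advance (Theorem 2). For one frequency and a Lipschitz waveform, adaptation improves the regret from $K^{2/3}$ to $K^{3/5}$ as soon as $T\ge K^{6/5}$.

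Finally, we treat unknown noise levels (Theorem 3) and unknown integer periods at most $P$ (Theorem 4). In the latter case, timing improves the familiar rate $\sqrt{PK}$ to $P^{1/4}\sqrt K$. Related works are discussed in Appendix A, and all proofs are in Appendix B.

**Notation**

We write $[n]=\{1,\dots,n\}$, $x\vee y=\max(x,y)$ and $x\wedge y=\min(x,y)$. The Euclidean norm is $|\cdot|$, and $\mathbb B^m$ is the unit ball of $\mathbb R^m$. The torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ carries the sup distance $\|x-x'\|$. A nonnegative function $w$ on $[T]$ has mass $|w|=\sum_tw(t)$. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $d$. We assume $3\le K\le T$ and put $\ell=\log K$. The estimation and testing rates are

$$\epsilon_{\rm est}(x)=x^{-\beta/(2\beta+d)},\qquad \epsilon_{\rm test}(x)=x^{-2\beta/(4\beta+d)}.$$

## 2 Problem statement: Synchronizing with unknown frequencies

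### 2.1 Quasi-periodic time-elapsing MDP

All MDPs have $S$ states, $A$ actions, horizon $H$, a discount factor in $(0,1]$ and a fixed initial state. Rewards lie in $\{0,1\}$, which covers rewards in $[0,1]$ by random rounding. We identify an MDP $M$ with the laws $M(z)$ of the reward and next state at each state-action pair $z$, and set $\|M-M'\|=\max_z\|M(z)-M'(z)\|_1$. The value of a policy $\pi$ is $V^\pi_M$, and the optimal value is $V^*_M$.

One unit of wall-clock time accommodates one episode and the subsequent training. The MDP at time $t\in[T]$ is $\mathcal M_t$.

**Assumption 1 (Quasi-periodic environment).** We have $\mathcal M_t=g(o_t)$ and $o_t=F(t\omega)$. Here $\omega\in\mathbb T^d$, the map $F:\mathbb T^d\to\mathbb B^m$ satisfies $|F(x)-F(x')|\le\|x-x'\|^\beta$ with $\beta\in(0,1]$, and $\|g(o)-g(o')\|\le|o-o'|$ on $\mathbb B^m$. The agent knows $d$ and $\beta$, but not $\omega$, $F$ or $g$.

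There is no arithmetic condition on $\omega$, so fast oscillations and slow drifts may coexist. The time-elapsing variation budget of [1] can be linear in $K$. As in [1, Assumption 2], the agent sees the non-stationary parameter with noise.

**Assumption 2 (Noisy parameter).** An episode at time $t$ reveals its trajectory and then a vector $y_t\in\mathbb B^m$ with $\mathbb Ey_t=o_t$ and known noise level $\mathbb E|y_t-o_t|^2=\sigma^2$. Each time has its own independent random seed, which determines $y_t$ and the trajectory of any policy.

In particular, $y_t$ may be correlated with the trajectory. Nothing is observed between episodes.

### 2.2 Fixed and adaptive schedules

The agent must choose times $t_1<\dots<t_K$ in $[T]$ and policies $\pi_1,\dots,\pi_K$. A schedule is *fixed* if it is chosen, possibly at random, before the first episode. It is *adaptive* if $t_k$ may depend on earlier episodes. Following [1], the dynamic regret is

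$$\mathfrak R=\sum_{k=1}^K\Big(V^*_{\mathcal M_{t_k}}-V^{\pi_k}_{\mathcal M_{t_k}}\Big).$$

### 2.3 Dispersion

A variation budget charges for every change between consecutive episodes. We need a measure that allows the agent to alternate between several nearly stationary subsequences.

**Definition 1 (Dispersion).** A *labeling* gives each episode a label $b_k\in[B]$ before that episode is run. The dispersion of a finite family $\mathcal L$ of labelings is

$$\mathfrak D=\min_{b\in\mathcal L}\ \min_{v_1,\dots,v_B\in\mathbb B^m}\ \sum_{k=1}^K|o_{t_k}-v_{b_k}|^2 .$$

## 3 Policy optimizer

The module $\texttt{OPT}_\pi$ receives the times and labelings from $\texttt{OPT}_t$. It is an instance of the estimation-to-decisions method [19].

### 3.1 MDP forecaster

Fix a $1/K$-net of the set of MDPs with at most $(3K)^{2S^2A}$ elements. An *expert* consists of a labeling in $\mathcal L$ and a map from $[B]$ to the net, so it predicts an MDP for each episode.

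Let $z_{kh}$ be the pair visited at step $h$ of episode $k$, and let $\mathbf e_{kh}$ be the indicator vector of the resulting reward and next state. A prediction $M$ incurs the loss $\sum_h|M(z_{kh})-\mathbf e_{kh}|^2$. The forecast $\widehat M_k$ is the average of the experts' predictions, with weights proportional to $\exp(-\text{past loss}/(4H))$.

### 3.2 Finding the policy

Given the forecast $\widehat M$, put $e_M(\pi)=\mathbb E^{M,\pi}\sum_h|M(z_h)-\widehat M(z_h)|^2$. For a parameter $\lambda>0$, the agent draws a deterministic Markov policy from a distribution $\varpi$ that minimizes

$$\sup_M\ \mathbb E_{\pi\sim\varpi}\big[V^*_M-V^\pi_M-\lambda e_M(\pi)\big].\tag{3.1}$$

**Proposition 1 (Regret of $\texttt{OPT}_\pi$).** Suppose that $\mathbb E\mathfrak D\le\bar D$ for a known $\bar D$. For a suitable $\lambda$, we have $\mathbb E\mathfrak R\le CH^3S^2A\,(\mathfrak R_I+\mathfrak R_{II})$, where

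$$\mathfrak R_I=\sqrt{K\bar D},\qquad \mathfrak R_{II}=\sqrt{K(B\ell+\log|\mathcal L|)}.$$

The term $\mathfrak R_I$ is the cost of imperfect synchronization. The term $\mathfrak R_{II}$ is the cost of learning a separate MDP for each label.

## 4 Time optimizer

### 4.1 Theoretical analysis

Our main result is the following.

**Theorem 1 (`StroT` dynamic regret).** Let $\epsilon=\epsilon_{\rm test}(K)\vee\epsilon_{\rm est}(T)$. Under Assumptions 1 and 2, `StroT` satisfies

$$\mathbb E\mathfrak R\le C\,H^3S^2A\,(\log K)^3\,K\epsilon .$$

Replacing $T$ by $T\wedge K^3$ does not change $\epsilon$, so the construction assumes $T\le K^3$. Set $n=\lfloor\epsilon^{-1/\beta}\rfloor$, $N=n^d$ and $R=K\epsilon^2$. The definition of $\epsilon$ gives

$$\sqrt N\le R\le K,\qquad KN/T\le R.\tag{4.1}$$

By Proposition 1, it suffices to keep the dispersion and the number of labels of order $R$, up to logarithms.

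#### 4.1.1 Clocks and tracks

Divide $\mathbb T^d$ into $N$ cubes of side $1/n$. Let $\Theta\subset\mathbb T^d$ be the grid of mesh $1/(nT)$, so that $\log|\Theta|=O(\ell)$. We call $\theta\in\Theta$ a *clock*. It partitions $[T]$ into at most $N$ *cells*, according to the cube that contains $t\theta$.

Let $\theta^*$ be a clock nearest to $\omega$. Times $s,t$ in one of its cells satisfy $\|s\omega-t\omega\|\le2/n$. Since $n^{-\beta}\le2\epsilon$, they also satisfy

$$|o_s-o_t|^2\le16R/K.\tag{4.2}$$

For a nonnegative function $w$ on $[T]$, define

$$D(w)=\min_v\sum_tw(t)|o_t-v|^2 .$$

This functional is homogeneous of degree one, monotone and superadditive. Let $\kappa=1/(2\log T)$.

**Proposition 2 (Existence of a track).** For nonempty $U\subset[T]$ and $\Theta'\subset\Theta$, there is a probability distribution $\mu$ on $U$ such that $\max_t\mu(t)\le2N/|U|$ and, for every sequence $(o_t)$,

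$$\frac1{|\Theta'|}\sum_{\theta\in\Theta'}\ \sum_{\text{cells }c\text{ of }\theta}D(\mu\mathbf 1_c)\ \ge\ \kappa D(\mu).\tag{4.3}$$

We call $\mu$ a *track*. It is about as widely spread as a single cell. Yet whenever the environment varies along it, the environment also varies within the cells of an average clock in $\Theta'$.

#### 4.1.2 Estimating dispersion

Let $p:[T]\to[0,1]$. Suppose that $y_t$ is observed when $\xi_t=1$, where the $\xi_t$ are independent Bernoulli$(p(t))$ variables, independent of the observations.

A *splitting* of $p$ is a family $\mathbf w=(w_i)$ of at most $N$ nonnegative functions with sum $p$. Put $D(\mathbf w)=\sum_iD(w_i)$. On the support of $p$, define

$$\Gamma(s,t)=\sum_{i:\,|w_i|\ge N^{-1/2}}\frac{w_i(s)w_i(t)}{|w_i|\,p(s)p(t)},$$

$$Q(\mathbf w)=\sum_{s\ne t}\Gamma(s,t)\xi_s\xi_t\langle y_s,y_t\rangle+\sum_t\Gamma(t,t)p(t)\xi_t\big(|y_t|^2-\sigma^2\big).$$

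**Proposition 3 (Dispersion estimate).** There is a random variable $Y_p$, the same for all splittings of $p$, with the following property. For each fixed splitting $\mathbf w$ and each $u\ge1$, with probability at least $1-Ce^{-u}$,

$$\big|Y_p-Q(\mathbf w)-D(\mathbf w)\big|\le\tfrac12D(\mathbf w)+Cu^2\sqrt N .$$

The agent cannot observe $Y_p$, but the clock $\theta^*$ has small dispersion and so provides a substitute. Writing $\mathbf w^\theta=(p\mathbf 1_c)_c$ for the splitting by the cells of $\theta$, the agent uses

$$\widehat D(\mathbf w)=\max_{\theta\in\Theta}Q(\mathbf w^\theta)-Q(\mathbf w).$$

#### 4.1.3 The schedule

For a sufficiently large constant $C_0$, set

$$J=\lfloor2\kappa^{-1}\log|\Theta|\rfloor+1,\quad L=\lfloor T/(J+1)\rfloor,\quad j_*=\lceil\log_2(2K)\rceil,\quad \rho=C_0\ell^2R.$$

If $L<20K$, there is little time to spare. In that case $\texttt{OPT}_t$ takes $t_k=k$ and supplies one labeling per clock, whose labels are the cells.

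Otherwise, it sets $I=\lceil10KN/L\rceil$ and $\Theta'=\Theta$. It processes $J$ consecutive windows $W$ of length $L$ as follows, and stops once $K$ episodes have been run.

**(1) Build tracks.** For $i=1,\dots,I$, let $\mu_i$ be a track for $\Theta'$ on the set

$$U_i=\Big\{t\in W:\sum_{i'<i}\mu_{i'}(t)\le N/L\Big\}.$$

Put $p=(2K/I)\sum_i\mu_i$. Independently for each $t$ with $p(t)>0$, draw a uniform variable $\chi_t\in(0,1]$ and an index $i_t$ with $\mathbb P(i_t=i)\propto\mu_i(t)$.

For a *level* $j\le j_*$ and a time $\tau\in W$, let $p_{j,\tau}=2^{-j}p\mathbf 1_{[\tau]}$, with sampling indicators $\xi_t=\mathbf 1\{\chi_t\le p_{j,\tau}(t)\}$. Denote its splittings by clocks by $\mathbf w^\theta_{j,\tau}$, and its splitting by tracks by

$$\mathbf w_{j,\tau}=\big(2^{-j}(2K/I)\mu_i\mathbf 1_{[\tau]}\big)_{i\in[I]}.$$

**(2) Interact, and slow down when necessary.** Start at level $j=0$. At each time $\tau\in W$, run an episode if $p(\tau)>0$ and $\chi_\tau\le2^{-j}p(\tau)$, and label it $(W,j,i_\tau)$. Whether or not an episode was run, then increase $j$ for as long as $j<j_*$ and $\widehat D(\mathbf w_{j,\tau})>130\rho/\kappa$.

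**(3) Eliminate clocks.** At the last time $\tau$ of $W$, with the final level $j$, remove from $\Theta'$ every $\theta$ with $\widehat D(\mathbf w^\theta_{j,\tau})>4\rho$.

The samples of successive levels are nested, so every statistic uses only episodes that were actually run. Any episodes still missing after $J$ windows are run immediately, with one extra label.

**Proposition 4 (Guarantee of $\texttt{OPT}_t$).** The schedule is well defined, runs exactly $K$ episodes by time $T$, and satisfies

$$B\ell+\log|\mathcal L|+\mathbb E\mathfrak D\le C\ell^6R .$$

#### 4.1.4 Optimality of the tempo

**Theorem 2 (Lower bounds).** For each statement below and all $3\le K\le T$, there is a family of environments satisfying Assumptions 1 and 2, with $S=H=1$, $A=2$, $m\le d+1$ and common $g$ and $\sigma$, over which the worst-case expected regret is at least:

- (a) $cK\epsilon_{\rm est}(T)$ for every agent, even one that knows $\omega$;
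- (b) $cK\epsilon_{\rm est}(K)$ for every agent with a fixed schedule;
- (c) $cK\epsilon_{\rm test}(K)$ for every agent.

Parts (a) and (c) match Theorem 1. Part (b) is matched by Theorem 1 with $T=K$, where the schedule is necessarily fixed. The bounds in (b) and (c) hold however large $T$ is.

**Remark 1 (Known frequencies).** If $\omega$ is known, use it as the clock, with $n=\lfloor T^{1/(2\beta+d)}\rfloor$. Its $\lceil KN/T\rceil$ largest cells contain at least $K$ times. Proposition 1 then gives the rate $\sqrt K+K\epsilon_{\rm est}(T)$, which is optimal by (a) and the usual stationary lower bound. The testing term is thus the price of not knowing the frequencies.

### 4.2 Extending the time optimizer

With more time, the agent does not need to know the noise level.

**Theorem 3 (Unknown noise).** If $T\ge K^3$, the bound of Theorem 1 is attainable when $\mathbb E|y_t-o_t|^2$ is unknown and varies arbitrarily with $t$.

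The construction also applies to other families of clocks.

**Theorem 4 (Unknown integer period).** In Assumption 1, let $(o_t)$ instead be any sequence in $\mathbb B^m$ with an unknown integer period at most $P$, where $2\le P\le K^2\wedge T$. Up to factors polylogarithmic in $T$, the minimax regret is $K\wedge\sqrt{PK}$ for fixed schedules and

$$P^{1/4}\sqrt K+K\sqrt{P/T}$$

for adaptive schedules. The upper bounds carry the factor $H^3S^2A$, and the lower bounds hold with $S=H=m=1$ and $A=2$.

## 5 Discussions

The table collects the minimax rates, omitting logarithms and the dependence on $S$, $A$ and $H$.

| Frequencies | Schedule | Dynamic regret | $d=\beta=1$, large $T$ |
|---|---|---|---|
| unknown | fixed | $K\epsilon_{\rm est}(K)$ | $K^{2/3}$ |
| unknown | adaptive | $K\epsilon_{\rm test}(K)+K\epsilon_{\rm est}(T)$ | $K^{3/5}$ |
| known | either | $\sqrt K+K\epsilon_{\rm est}(T)$ | $K^{1/2}$ |

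With unknown frequencies, spare time does not improve the rate of a fixed schedule, even an irregular or random one. For an adaptive schedule, waiting is initially as valuable as interacting: the regret per episode is that of an agent that interacts at all $T$ times. This continues until the average interval $T/K$ reaches $K^{d/(4\beta+d)}$, after which the rate no longer improves.

## 6 Conclusion

We determined how much an agent gains by adapting its interaction times to unknown oscillations. The guarantees are statistical. We do not claim that `StroT` is computationally efficient, and we have not optimized the dependence on $S$, $A$ and $H$.

Our lower bounds also apply to agents that observe only trajectories, whereas the upper bounds use $y_t$. Removing this observation is a natural direction for future work, as is smoothness $\beta>1$.

## Appendix A. Related Works

**Timing in non-stationary RL.** The time-elapsing MDP, the regret at interaction times and the division into two optimizers come from [1]. Later works choose when to pause learning [2] or study when to observe and replan [6, 7]. Their bounds depend on the accumulated drift, as do the variation-budget guarantees in [3, 4, 5]. Such bounds can be linear in $K$ under Assumption 1.

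**Periodic and recurring environments.** MDPs with a known period are studied in [8]. The closest regret result is [9], which treats bandits with unknown integer periods and proves upper and lower bounds with a square-root dependence on the period. Recent works consider unknown oscillators [10] and recurring means [11]. In all of these the learner acts in every round. Our feedback is richer than bandit feedback, but our fixed-schedule lower bounds allow the same feedback, so the improvement requires timing. We know of no earlier minimax analysis of adaptive interaction times in this setting.

**Techniques.** The testing rate and its random-sign lower bounds are classical [12, 13], and collisions also limit classical period finding [14]. Comparing periods by within-phase dispersion goes back at least to [15]. Quadratic functionals can be estimated faster than the underlying function [16], a fact used for bandit model selection in [17]. Proposition 2 is an entropy analogue of finding an expander by maximizing a penalized density [18]. Proposition 1 adapts [19] and the decoupling argument of [20], and we prove it for completeness.

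## Appendix B. Proof of Theoretical Analysis

### B.1 Preliminary

We use the following consequence of [21, Theorem 3.3], in the undecoupled form of [22, Theorem 3.4].

Let $X_t$ be independent. Let $h_{st}(X_s,X_t)=h_{ts}(X_t,X_s)$, for $s\ne t$, have conditional mean zero given either argument. Suppose that

$$|h_{st}|\le a,\qquad \sum_{s\ne t}\mathbb Eh_{st}^2\le a^2,\qquad \sup_{s,x}\sum_{t\ne s}\mathbb Eh_{st}(x,X_t)^2\le a^2 .$$

Then, for $u\ge1$ and a universal constant $C$,

$$\mathbb P\Big(\Big|\sum_{s\ne t}h_{st}\Big|>Cu^2a\Big)\le Ce^{-u}.\tag{B.1}$$

The cited theorems have a fourth parameter, an operator norm. It is at most $a$ by the second condition and Cauchy–Schwarz.

### B.2 Proofs of the upper bounds

**Proof of Proposition 1.**

*1. The minimum of (3.1) is at most $2H^5S^2A/\lambda$.* Let $v_M(z)=\frac12\|M(z)-\widehat M(z)\|_1$. Let $\Delta_M(\pi)$ and $\widehat\Delta_M(\pi)$ be the expectations of $\sum_hv_M(z_h)$ when $\pi$ is run in $M$ and in $\widehat M$, respectively.

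A stepwise coupling bounds the total variation distance between the two trajectory laws by either quantity. Hence

$$|V^\pi_M-V^\pi_{\widehat M}|\le H\widehat\Delta_M(\pi),\qquad \widehat\Delta_M(\pi)\le(1+H)\Delta_M(\pi).$$

Cauchy–Schwarz gives $\Delta_M(\pi)^2\le HS\,e_M(\pi)/2$, and therefore $\widehat\Delta_M(\pi)^2\le2H^3S\,e_M(\pi)$.

Draw $M,M'$ independently from a finitely supported prior, and let $\pi,\pi'$ be their optimal policies. Since $\pi$ and $\pi'$ have the same law,

$$\mathbb E[V_M^\pi-V_M^{\pi'}]\le H\,\mathbb E\widehat\Delta_M(\pi)+H\,\mathbb E\widehat\Delta_M(\pi').$$

Write $\widehat\Delta_M(\pi)=\sum_zq^\pi(z)v_M(z)$, where $q^\pi(z)$ is the expected number of visits to $z$ in $\widehat M$. By Cauchy–Schwarz and independence,

$$\mathbb E\widehat\Delta_M(\pi)\le\sum_z\Big(\mathbb E\big[q^{\pi'}(z)^2v_M(z)^2\big]\Big)^{1/2}\le\Big(SA\,\mathbb E\big[\widehat\Delta_M(\pi')^2\big]\Big)^{1/2}.$$

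It follows that

$$\mathbb E[V_M^*-V_M^{\pi'}]\le\sqrt{8H^5S^2A\,\mathbb Ee_M(\pi')}\le\lambda\,\mathbb Ee_M(\pi')+2H^5S^2A/\lambda .$$

There are finitely many deterministic Markov policies, so the minimax theorem proves the claim. Summing over episodes yields

$$\mathbb E\mathfrak R\le\lambda\,\mathrm{Est}+2H^5S^2AK/\lambda,\qquad \mathrm{Est}=\mathbb E\sum_{k,h}|\widehat M_k(z_{kh})-\mathcal M_{t_k}(z_{kh})|^2 .$$

*2. Upper bound on* Est. Let $\mathcal H$ be the set of experts. The loss is the squared norm of an affine function of $M$ and is at most $2H$. Thus $\exp(-\text{loss}/(4H))$ is concave in $M$. By Jensen's inequality and telescoping of the total weight, the cumulative loss of the forecaster exceeds that of any expert by at most $4H\log|\mathcal H|$.

For a prediction $M$, put $\delta=M(z_{kh})-\mathcal M_{t_k}(z_{kh})$. At this step, its loss minus that of the true MDP is $|\delta|^2+\psi$, where $\psi=2\langle\delta,\mathcal M_{t_k}(z_{kh})-\mathbf e_{kh}\rangle$. Given the past, $\psi$ has mean zero and lies in an interval of length $2\sqrt2|\delta|$.

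By Hoeffding's lemma, $\exp\sum(\psi-|\delta|^2)$ is a supermartingale for each expert. Consequently $\mathbb E\max_{\mathcal H}\sum(\psi-|\delta|^2)\le\log|\mathcal H|$, and

$$\mathrm{Est}\le(4H+1)\log|\mathcal H|+2\,\mathbb E\min_{\mathcal H}\sum_{k,h}|\delta|^2 .$$

Rounding the MDPs $g(v_b)$ of Definition 1 to the net shows that the minimum is at most $2H(\mathfrak D+1/K)$. Also, $\log|\mathcal H|\le\log|\mathcal L|+2BS^2A\log(3K)$. Optimizing $\lambda$ for the resulting bound completes the proof. ∎

**Proof of Proposition 2.** Let Ent denote Shannon entropy, let $c_\theta(t)$ be the cell of $\theta$ containing $t$, and let $\mu^\theta$ be the law of $c_\theta(t)$ when $t\sim\mu$. Averages below are over $\theta\in\Theta'$. Choose a distribution $\mu$ on $U$ that maximizes the continuous function

$$\Phi(\mu)=(1-\kappa)\,\mathrm{Ent}(\mu)-\operatorname{avg}_\theta\mathrm{Ent}(\mu^\theta).$$

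Comparison with the uniform distribution gives

$$\Phi(\mu)\ge(1-\kappa)\log|U|-\log N\ge\log\frac{|U|}{2N}.$$

On the support of $\mu$, define

$$\varphi(t)=(1-\kappa)\log\frac1{\mu(t)}+\operatorname{avg}_\theta\log\mu(c_\theta(t)).$$

Then $\Phi(\mu)=\mathbb E_\mu\varphi$. For a real function $f$ with $\mathbb E_\mu f=0$, the first two derivatives of $x\mapsto\Phi((1+xf)\mu)$ at zero are

$$\mathbb E_\mu[f\varphi]\qquad\text{and}\qquad \kappa\operatorname{Var}_\mu f-\operatorname{avg}_\theta\mathbb E_\mu\operatorname{Var}_\mu(f\mid c_\theta).$$

The first derivative vanishes for every such $f$, so $\varphi$ is constant on the support. Hence $\log(1/\mu(t))\ge\varphi(t)=\Phi(\mu)$, which gives $\mu(t)\le2N/|U|$.

The second derivative is nonpositive. Applying this to each centered coordinate of $o$ and summing proves (4.3). ∎

**Proof of Proposition 3.**

*1. The kernel.* Let $(\mathsf Gf)(t)=\sum_s\Gamma(t,s)p(s)f(s)$. This operator is self-adjoint on $L^2(p)$, and

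$$\langle f,\mathsf Gf\rangle_p=\sum_{i:\,|w_i|\ge N^{-1/2}}\frac{|\sum_tw_i(t)f(t)|^2}{|w_i|}\in\big[0,\|f\|_p^2\big].$$

On scalar functions, it therefore has rank at most $N$ and eigenvalues in $[0,1]$. Together with the definition of $\Gamma$, this gives

$$\sum_{s,t}\Gamma(s,t)^2p(s)p(t)\le N,\qquad \Gamma\le\sqrt N,\qquad \sum_s\Gamma(t,s)p(s)\le1,\tag{B.2}$$

$$\sum_t\Gamma(t,t)p(t)^2\le N\max_tp(t).\tag{B.3}$$

Put $r=o-\mathsf Go$ and $\mathcal E=\langle o,r\rangle_p$. Then $|r_t|\le2$ and $\|r\|_p^2\le\mathcal E$. The parts omitted from $\Gamma$ have total mass at most $\sqrt N$, so

$$D(\mathbf w)\le\mathcal E\le D(\mathbf w)+\sqrt N.$$

*2. Decomposition.* Define

$$x_t=\xi_ty_t-p(t)o_t,\qquad \zeta_t=\xi_t\big(|y_t|^2-\sigma^2-2\langle y_t,o_t\rangle\big),\qquad Y_p=\|o\|_p^2+2\sum_t\langle x_t,o_t\rangle .$$

Expanding $Q$ and using $\mathbb E\zeta_t=-p(t)|o_t|^2$, we obtain

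$$Q(\mathbf w)=Y_p-\mathcal E-2\sum_t\langle x_t,r_t\rangle+\sum_t\Gamma(t,t)p(t)(\zeta_t-\mathbb E\zeta_t)+\sum_{s\ne t}\Gamma(s,t)\langle x_s,x_t\rangle .$$

*3. Concentration.* The $x_t$ are independent and centered, with $|x_t|\le2$ and $\mathbb E|x_t|^2\le p(t)$.

The first two sums have independent centered terms bounded by a constant. Their variances are $O(\mathcal E)$ and, by (B.2) and (B.3), $O(N)$. Bernstein's inequality bounds their total contribution by $\mathcal E/2+Cu\sqrt N$, except with probability $4e^{-u}$.

By (B.2), the last sum satisfies the hypotheses of (B.1) with $a=4\sqrt N$. Adding the bounds proves the claim. ∎

**Proof of Proposition 4.** Note that $J=O(\ell^2)$. If $L<20K$, then $T=O(\ell^2K)$, and (4.1) gives $B=N=O(\ell^2R)$. Moreover, $\log|\mathcal L|=O(\ell)$, and $\mathfrak D\le16R$ by (4.2). This settles the first case, so assume $L\ge20K$.

*1. Feasibility.* We have $|W\setminus U_i|\le(I-1)L/N\le10K\le L/2$. Thus $\mu_i\le4N/L$, and the definition of $U_i$ gives $\sum_i\mu_i\le5N/L$. Hence $p\le1$ and $|p|=2K$.

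Also $I\le\lceil N/2\rceil\le N$, so the tracks form a splitting. At least $L\ge K$ times remain after the last window. There is a single labeling, and (4.1) gives

$$I=O(\ell^2R),\qquad B=J(j_*+1)I+1=O(\ell^5R).$$

*2. A good event.* For the analysis, let $\texttt{OPT}_t$ continue through all $J$ windows without stopping. This run depends only on its own coins and on the $y_t$.

Conditionally on the past, all splittings in a window are fixed, and there are $K^{O(1)}$ of them. Apply Proposition 3 to each with $u=C\ell$. For large $C_0$, with probability at least $1-1/K$, all splittings in all windows satisfy

$$|Y_{p_{j,\tau}}-Q(\mathbf w)-D(\mathbf w)|\le D(\mathbf w)/2+\rho .$$

By (4.2), $D(\mathbf w^{\theta^*}_{j,\tau})\le32R\le\rho$. Thus $\max_\theta Q(\mathbf w^\theta_{j,\tau})-Y_{p_{j,\tau}}\in[-3\rho,\rho]$, and all these splittings satisfy

$$D(\mathbf w)/2-4\rho\le\widehat D(\mathbf w)\le2D(\mathbf w)+2\rho.\tag{B.4}$$

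For fixed $(j,\tau)$, let $v_i$ be the mean of $o$ under the $i$-th part of $\mathbf w_{j,\tau}$, or zero if that part vanishes. The sum $\sum_t\xi_t|o_t-v_{i_t}|^2$ has independent terms in $[0,4]$ and mean $D(\mathbf w_{j,\tau})$. By Bernstein's inequality, with probability at least $1-1/K$,

$$\sum_t\xi_t|o_t-v_{i_t}|^2\le2D(\mathbf w_{j,\tau})+\rho\quad\text{for all }W,j,\tau.\tag{B.5}$$

Finally, except with probability $Je^{-K/4}=O(1/K)$, every window contains at least $K$ times with $\chi_t\le p(t)$. We work on the intersection of these three events. Since always $\mathfrak D\le K$, its complement contributes $O(1)$ to $\mathbb E\mathfrak D$.

*3. Every slowdown eliminates many clocks.* By (B.4), $\theta^*$ is never removed. Suppose that a window ends at time $\tau$ and level $j\ge1$. Then the test at level $j-1$ fired at some $\tau'\le\tau$, and (B.4) gives $D(\mathbf w_{j-1,\tau'})>64\rho/\kappa$. By monotonicity and homogeneity,

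$$D_0:=D(\mathbf w_{j,\tau})>32\rho/\kappa .$$

Write $\mathbf w_{j,\tau}=(w_i)$, and let $X_\theta=\sum_{i,c}D(w_i\mathbf 1_c)$, where $c$ ranges over the cells of $\theta$. Superadditivity gives

$$X_\theta\le D_0,\qquad X_\theta\le D(\mathbf w^\theta_{j,\tau}).$$

Since $\tau$ is the end of the window, each $w_i$ is a multiple of $\mu_i$. By (4.3), the average of $X_\theta$ over $\Theta'$ is at least $\kappa D_0$. A fraction at least $\kappa/2$ of these clocks therefore has $X_\theta\ge\kappa D_0/2>16\rho$. By (B.4), all of them are removed.

Because $(1-\kappa/2)^J|\Theta|<1$, some window must end at level zero. That window alone supplies $K$ episodes, so the extra label is not used.

*4. Dispersion.* Fix a window and a level $j$ used in it, and let $\tau+1$ be the last time at which an episode was run at that level. This last episode contributes at most $4$.

If there are earlier ones, then the loop at time $\tau$ ended at level $j$. Either $\widehat D(\mathbf w_{j,\tau})\le130\rho/\kappa$, or $j=j_*$ and $|p_{j,\tau}|\le1$. In both cases $D(\mathbf w_{j,\tau})=O(\rho/\kappa)$. By (B.5), assigning the center $v_i$ to the label $(W,j,i)$ costs $O(\rho/\kappa)$ in total.

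Summing over windows and levels gives $\mathfrak D=O(Jj_*\rho/\kappa)=O(\ell^6R)$. Stopping after $K$ episodes only deletes terms. ∎

**Proof of Theorem 1.** Combine Propositions 1 and 4, and use $\sqrt{KR}=K\epsilon$. ∎

### B.3 Proof of the lower bounds

**Proof of Theorem 2.**

*1. A common construction.* Fix $\varepsilon\le1/2$. A random parameter $\vartheta$ assigns to each time $t$ and coordinate $i\in[m]$ a cell $c_i(t)$ and an amplitude $\alpha_i(t)\ge0$, with $\sum_i\alpha_i(t)^2=\varepsilon^2$. Different coordinates use different cells. Each cell has an independent uniform sign $\varsigma_c$.

At time $t$, draw independent coins $\eta_{t,i}\in\{\pm1\}$ with means $\alpha_i(t)\varsigma_{c_i(t)}$, and put $y_t=\eta_t/\sqrt m$. Then $\sigma^2=1-\varepsilon^2/m$.

Given $y_t$, the action $a\in\{\pm1\}$ earns a Bernoulli reward with parameter $(1+ay_{t,1})/2$. Its mean is $(1+ao_{t,1})/2$, which defines a 1-Lipschitz map $g$. The agent can simulate the reward from $y_t$, so we absorb this extra randomness into its own coins.

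Let $\mathbb P_1$ be the joint law of $\vartheta$, the agent's coins and the observations, with the signs integrated out. Let $\mathbb P_0$ be the corresponding law when all $\eta_{t,i}$ are fair. Under $\mathbb P_1$, given $\vartheta$ and the past, the signs are independent, and $\varsigma_{c_i(t_k)}$ has mean

$$Z_{k,i}=\tanh\Big(\sum_{k'<k:\ c_i(t_{k'})=c_i(t_k)}\eta_{t_{k'},i}\operatorname{artanh}\alpha_i(t_{k'})\Big).$$

The regret averaged over the family is therefore at least $\mathbb E_1\Xi/(2\sqrt m)$, where

$$\Xi=\sum_k\alpha_1(t_k)(1-|Z_{k,1}|)\in[0,\varepsilon K].$$

*2. Information requires collisions.* Let $n_c$ be the number of visits to cell $c$, and let $X=\sum_cn_c(n_c-1)$. We claim that, under either law,

$$\mathbb E\sum_{k,i}Z_{k,i}^2\le C\varepsilon^2\,\mathbb EX.\tag{B.6}$$

Fix a cell. Under $\mathbb P_1$, consider the posterior mean of its sign. Under $\mathbb P_0$, consider the argument of $\tanh$ for that cell. In each case we obtain a martingale that starts at zero, moves by at most $2\varepsilon$ and only at visits, and dominates the corresponding $Z_{k,i}$ in absolute value.

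Delete the increment at the first visit. The resulting martingale $G$ has quadratic variation at most $4\varepsilon^2\nu$, where $\nu=(n_c-1)\vee0$. The first visit has $Z_{k,i}=0$, so the cell contributes at most $\nu(8\varepsilon^2+2\max G^2)$. By Cauchy–Schwarz and the Burkholder–Davis–Gundy inequality,

$$\mathbb E[\nu\max G^2]\le(\mathbb E\nu^2)^{1/2}(\mathbb E\max G^4)^{1/2}\le C\varepsilon^2\,\mathbb E\nu^2 .$$

Since $\nu\le\nu^2\le n_c(n_c-1)$, this proves (B.6). Consequently, under either law,

$$\mathbb E\Xi\ge\mathbb E\sum_k\alpha_1(t_k)-C\varepsilon^2\sqrt{K\,\mathbb EX}.\tag{B.7}$$

The divergence of a fair sign from a sign with mean $x$ is $-\frac12\log(1-x^2)$, which is at most $x^2$ for $|x|\le1/2$. The chain rule and (B.6) thus give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\varepsilon^4\,\mathbb E_0X.\tag{B.8}$$

In the remaining steps, $N=n^d$ and $\varepsilon=c_0n^{-\beta}$, where $c_0$ is a sufficiently small constant and $n\ge2$ is chosen separately for each part.

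*3. Part (a).* Take $m=1$, $\omega=(n^{-1},\dots,n^{-d})$ and $c_1(t)=t\bmod N$.

If $N\nmid q$ and $n^j$ is the largest power of $n$ dividing $q$, then $q/n^{j+1}$ is at distance at least $1/n$ from $\mathbb Z$. The $N$ orbit points are therefore $1/n$-separated. By McShane's extension theorem and clipping, any values $\pm\varepsilon$ on them extend to an admissible $F$.

Each cell has at most $\lceil T/N\rceil$ times, so $X\le KT/N$ for every schedule. By (B.7),

$$\mathbb E_1\Xi\ge\varepsilon K\big(1-C\varepsilon\sqrt{T/N}\big).$$

Taking $n=\lceil T^{1/(2\beta+d)}\rceil$ proves (a).

*4. Unknown frequencies.* Take $m=d+1$, and let $\vartheta=(\omega,\phi)$ be uniform on $\mathbb T^d\times\mathbb T^d$. Grid $i\in[m]$ consists of the cubes of side $1/n$, shifted by $i/(mn)$ in every coordinate. These cubes are the cells for coordinate $i$.

Let $b_i(x)\in[0,1/2]$ be $n$ times the distance from $x$ to the walls of grid $i$. Each of the $d$ coordinates of $x$ is at distance less than $1/(2mn)$ from the walls of at most one grid. Since there are $d+1$ grids, $|b(x)|\ge1/(2m)$.

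Let $v_i(x)$ be $b_i(x)$ times the sign of the cube containing $x$. This function is $2n$-Lipschitz. Define

$$F(x)=\frac{\varepsilon\,v(x+\phi)}{\sqrt m\,|v(x+\phi)|}.$$

Then $|F(x)-F(x')|\le C\varepsilon(1\wedge n\|x-x'\|)\le\|x-x'\|^\beta$. This is the construction of step 1, with $\alpha_i(t)=\varepsilon b_i/|b|$ evaluated at $\phi+t\omega$.

For distinct integers $s$ and $t$, the points $\phi+s\omega$ and $\phi+t\omega$ are independent and uniform. Also, $b_1\ge1/4$ on a set of measure $2^{-d}$. Whenever the schedule is independent of $\vartheta$, these facts and (B.7) give

$$\mathbb EX\le mK^2/N,\qquad \mathbb E\Xi\ge\varepsilon K\big(c-C\varepsilon\sqrt{K/N}\big).\tag{B.9}$$

*5. Part (b).* A fixed schedule is independent of $\vartheta$ under $\mathbb P_1$. Apply (B.9) with $n=\lceil K^{1/(2\beta+d)}\rceil$.

*6. Part (c).* Every schedule is independent of $\vartheta$ under $\mathbb P_0$. Take $n=\lceil K^{2/(4\beta+d)}\rceil$. Then $\varepsilon^4K^2/N\le c_0^4$, and hence $\varepsilon\sqrt{K/N}\le c_0$. By (B.8), (B.9) and Pinsker's inequality,

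$$\mathbb E_1\Xi\ge\mathbb E_0\Xi-\varepsilon K\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_1)/2}\ \ge\ \varepsilon K\,(c-Cc_0-Cc_0^2).$$

This proves (c) for small $c_0$. ∎

### B.4 Proofs of the extensions

**Proof of Theorem 3.** Take $T=K^3$, so that $T\ge KN$ by (4.1). Put $\sigma=0$ in the formula for $Q$. Replace $K$ by $K\sqrt N$ in the definition of $I$ and in the threshold $20K$.

If $L<20K\sqrt N$, then $KN\le T=O(\ell^2K\sqrt N)$. Thus $N=O(\ell^2R)$, and the first case of Proposition 4 applies as before.

Otherwise, step 1 of that proof gives $p\le N^{-1/2}$, $I\le N$ and $I=O(\ell^2\sqrt N)=O(\ell^2R)$. The decomposition of $Q$ acquires the additional term $\sum_t\Gamma(t,t)p(t)^2\,\mathbb E|y_t-o_t|^2$, which is at most $\sqrt N$ by (B.3). Proposition 3 therefore still holds, and the remaining steps are unchanged. ∎

**Proof of Theorem 4.**

*1. Upper bounds.* Proposition 4 uses only that each clock has at most $N$ cells, that $\log|\Theta|=O(\ell)$, and the relations (4.1) and (4.2). These hold for the partitions into residues modulo $1,\dots,P$, with $N=P$ and $R=\sqrt P\vee(KP/T)$. Replacing $T$ by $T\wedge K^3$ does not change $R$. Proposition 1 then gives the adaptive bound.

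For a fixed schedule, use these partitions as the labelings in Proposition 1, so that $\mathfrak D=0$ and $B=P$. The bound $\mathfrak R\le HK$ is trivial.

*2. Lower bounds.* Use steps 1 and 2 of the proof of Theorem 2, with $m=1$ and $c_1(t)=t\bmod\vartheta$. For $\vartheta=P$, we have $X\le KT/P$. Then (B.7) with $\varepsilon=c_0\sqrt{P/T}$ gives regret at least $cK\sqrt{P/T}$.

Next let $\vartheta$ be a uniformly random prime at most $P$. There are at least $cP/\log P$ such primes, and a nonzero difference of two times has at most $\log_2T$ prime divisors. A schedule independent of $\vartheta$ therefore has $\mathbb EX\le K^2/N'$, where $N'=1\vee(cP/\log^2T)$.

For fixed schedules, (B.7) with $\varepsilon=c_0(1\wedge\sqrt{N'/K})$ gives regret at least $c(K\wedge\sqrt{N'K})$. For adaptive schedules, the argument of step 6 with $\varepsilon=c_0(N'/K^2)^{1/4}$ gives regret at least $c(N')^{1/4}\sqrt K$. ∎
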